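# UNIFORM $W^{2,q}$-ESTIMATES AND STRONG CONVERGENCE TO C-STATIONARY POINTS FOR AN $H^1$-REGULARIZED INVERSE COEFFICIENT PROBLEM OF OBSTACLE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification of the leading coefficient of an obstacle problem by output least squares with $H^1$-regularization and box constraints is studied on a bounded $C^{1,1}$-domain in $\mathbb R^n$. For $n\le2$, Hintermüller obtained a limiting C-stationarity system from a smoothed penalization, with weak convergence of coefficients and multipliers. Here $n$ is arbitrary, the data belong to $L^q$ with $2\le q<\infty$ and $q>n/2$, and the source depends on the coefficient through an operator of order zero. It is shown that the states and coefficients of all penalized stationary points are uniformly bounded in $W^{2,q}$. Along subsequences they converge strongly in $W^{2,q}$ to a C-stationary point. Every locally optimal coefficient belongs to $W^{2,q}$. For $n\ge2$ the exponent in the estimate is optimal. First order operators, as in lubrication, are covered for $q=2$ and $n\le3$, with weak $H^2$-convergence of the coefficients.

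**Key words.** C-stationarity, control in the coefficients, obstacle problem, parameter identification, penalization, regularity

**AMS subject classifications.** 35B65, 35J86, 35R30, 49K21, 49N60

**1. Introduction.** In lubrication and in contact mechanics, the quantity to be estimated from measurements is often the leading coefficient of a variational inequality (VI) of obstacle type [13, 15]. A regularized fit of the state $y$ to a measurement $y_m$ leads to the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize } J(y,u):=\tfrac12\|y-y_m\|_{L^2}^2+\tfrac\alpha2\|u\|_{H^1}^2\\
&\text{subject to } u\in U_{\rm ad}:=\{u\in H^1(\Omega):\epsilon_l\le u\le\epsilon_u\},\\
&\qquad y\in K,\quad (c(u)\nabla y,\nabla(v-y))\ge(f(u),v-y)\quad\forall v\in K.
\end{aligned}
$$

Here $K=\{v\in H_0^1(\Omega):v\ge0\}$, $f(u)=Bu+g$, and $(\cdot,\cdot)$ is the $L^2$-inner product.

Building on [13], Hintermüller [14, Thm. 2.1] derived optimality conditions for (P) in dimension $n\le2$ by a smoothed penalization of the VI. His theorem starts from penalized solutions whose states converge strongly, and whose coefficients converge weakly, in $H^1$. It provides weak limits of the multipliers in $H_0^1$ and $H^{-1}$, and a C-stationarity system in which two relations are stated for the approximating sequences only.

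Much of the later theory concerns controls in the right-hand side. In that setting Schiela and D. Wachsmuth [20] obtained C-stationarity of the limit itself, Alphonse and G. Wachsmuth [1] studied weak limits of the linearized penalized problems, and stronger stationarity concepts are investigated in [11, 22]. For controls in the coefficients the closest results are those of Simon and Wollner [21], announced in [12]. They treat matrix-valued coefficients with $L^2$-regularization in two dimensions and prove strong convergence of the coefficients in Lebesgue spaces. I am not aware of second order estimates for the coefficients in (P), or of such estimates that are uniform along a penalization.

The optimality condition for $u$ is an elliptic VI whose right-hand side contains $c'(u)\nabla y\cdot\nabla p$, where $p$ is the adjoint state. This causes two difficulties. (i) The energy estimates bound this product only in $L^1$, and for $n\ge2$ an admissible coefficient need not be continuous. (ii) The adjoint equation contains a potential that blows up with the penalty parameter. For $n\ge2$, even bounded data give no uniform bound for $\nabla p$ in $L^m$ with $m>n$; see section 4.

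In this paper the product is estimated as a whole, using that $\nabla p$ can be large only where $\nabla y$ is small. The theorem of [14] is thereby improved as follows. Let $\Omega$ be of class $C^{1,1}$, let the data be in $L^q$ with $2\le q<\infty$ and $q>n/2$, and let $B$ be of order zero in the sense of (B0) below. Then, in every dimension, states and coefficients are uniformly bounded in $W^{2,q}$ and converge strongly in this space along subsequences. The multipliers of the obstacle and of the box constraints converge strongly in $L^q$. For $n\le3$ one may take $q=2$, which is the integrability assumed in [14]. In that case first order operators $B$ are also admitted, with weak convergence of the coefficients in $H^2$ and of the box multipliers in $L^2$. The gain lies in regularity and convergence; no sign conditions beyond C-stationarity are claimed.

Section 2 derives the limit system in arbitrary dimension by adapting known arguments. Section 3 establishes the main result, Theorem 3.1. Section 4 shows that its exponent is optimal for $n\ge2$. The product estimate and a result on box constraints are proved in the appendices.

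**2. C-stationarity in arbitrary dimension.** Throughout, $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded $C^{1,1}$-domain, $\alpha>0$, $0<\epsilon_l<\epsilon_u$, and $c\in C^1([\epsilon_l,\epsilon_u])$ is positive. Further, $g,y_m\in L^2(\Omega)$ and $B\in L(H^1(\Omega),L^2(\Omega))$, and we assume

$$\sup\{\|Bu\|_{H^{-1}}:u\in U_{\rm ad}\}<\infty. \tag{2.1}$$

We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$, $t^\pm=\max(0,\pm t)$, and $L=L_u=\operatorname{div}(c(u)\nabla\,\cdot)$. Positive constants that do not depend on the penalization or on the stationary point under consideration are denoted by $\beta$.

Fix a shift $\bar\lambda\in L^2(\Omega)$ with $\bar\lambda\ge0$. In [14] it is required in addition that $f(u)\ge-\bar\lambda$ for all $u\in U_{\rm ad}$. Applying this inequality also to $\epsilon_l+\epsilon_u-u$ shows that $f(U_{\rm ad})$ is then bounded in $L^2(\Omega)$. Thus (2.1) is weaker. Unlike the condition in [14], it holds for the lubrication operator $Bu=\partial u/\partial x_2$.

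For $\gamma\ge1$ and $0<\epsilon\le1$ put $\max_\epsilon(t)=(t+\epsilon/2)^2/(2\epsilon)$ if $|t|\le\epsilon/2$, and $\max_\epsilon(t)=t^+$ otherwise. Problem $(P_{\gamma,\epsilon})$ of [14] results from (P) on replacing the VI by

$$y\in H_0^1(\Omega),\qquad -Ly=f(u)+\lambda,\qquad \lambda:={\max}_\epsilon(\bar\lambda-\gamma y). \tag{2.2}$$

Given a residual $e\in L^2(\Omega)$, we call $(y,u,p)\in H_0^1(\Omega)\times U_{\rm ad}\times H_0^1(\Omega)$ an *$e$-stationary point* of $(P_{\gamma,\epsilon})$ if (2.2) holds and

$$-Lp+\mu=y_m-y,\qquad \mu:=Vp,\qquad V:=\gamma\,{\max}_\epsilon'(\bar\lambda-\gamma y), \tag{2.3}$$

$$\alpha(u,v-u)_{H^1}+\int_\Omega(G+e)(v-u)\,dx-(p,B(v-u))\ge0\quad\forall v\in U_{\rm ad}, \tag{2.4}$$

where $G:=c'(u)\nabla y\cdot\nabla p$. Local solutions of $(P_{\gamma,\epsilon})$ are $0$-stationary. Indeed, $t\mapsto c(u+t(v-u))$ is $C^1$ with values in $L^\infty(\Omega)$, so the implicit function theorem applies to (2.2), and (2.4) expresses the sign of the derivative of $J$ at $t=0$.

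We begin with a priori bounds. Put $\Lambda=\bar\lambda+1$ and $f=f(u)$. We have $t^+\le\max_\epsilon(t)\le t^++\epsilon$ and

$$0\le V\le\gamma,\qquad \lambda=V=0\ \text{ where }\gamma y\ge\Lambda,\qquad \lambda y\le\Lambda^2/\gamma. \tag{2.5}$$

Let $\mathcal R=\gamma(\gamma-L)^{-1}$, with homogeneous Dirichlet conditions. This operator preserves positivity and is a contraction on every $L^m(\Omega)$. The function $\eta=\gamma^{-1}\mathcal R(\bar\lambda-f^-)$ satisfies

$$-L\eta=-f^-+\bar\lambda-\gamma\eta\le f+{\max}_\epsilon(\bar\lambda-\gamma\eta).$$

Subtracting (2.2) and testing with $(\eta-y)^+$ gives $y\ge\eta$. Consequently,

$$y\ge-z,\quad z:=\gamma^{-1}\mathcal Rf^-,\qquad 0\le\lambda\le\hat\lambda:=(\bar\lambda-\mathcal R\bar\lambda+\mathcal Rf^-)^++\epsilon. \tag{2.6}$$

Let $T_\delta(t)=\max(-\delta,\min(t,\delta))$. We test (2.2) with $y$, using (2.1) and (2.5). We test (2.3) with $p$ and, as in [16], with $T_\delta(p)/\delta$, where $\delta\downarrow0$. Finally we choose $v\equiv\epsilon_l$ in (2.4). For $e$ in a bounded subset of $L^2(\Omega)$ this yields, in turn,

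$$\|y\|_{H^1}+\|p\|_{H^1}+\|V^{1/2}p\|_2+\|\mu\|_1+\|u\|_{H^1}\le\beta. \tag{2.7}$$

Hence $f$, $\lambda$ and $\gamma z$ are bounded in $L^2(\Omega)$, and $\mu$ is bounded in $H^{-1}(\Omega)$.

Now let $\gamma_k\to\infty$, $\epsilon_k\to0$ and $e_k\to0$ in $L^2(\Omega)$, and let $(y_k,u_k,p_k)$ be $e_k$-stationary. Along a subsequence, $(y_k,u_k,p_k)$ converges to some $(y^*,u^*,p^*)$ weakly in $H^1$, strongly in $L^2$ and almost everywhere. We may also assume $\lambda_k\rightharpoonup\lambda^*$ in $L^2$ and $\mu_k\rightharpoonup\mu^*$ in $H^{-1}$. By (2.7), $\mu^*$ is a finite measure.

By dominated convergence, $c(u_k)\nabla v\to c(u^*)\nabla v$ in $L^2$ for each $v\in H^1(\Omega)$. So the differential equations in (2.2) and (2.3) pass to the limit. Testing (2.2) with $y_k-y^*$ gives $y_k\to y^*$ in $H_0^1(\Omega)$. From (2.5) and (2.6) we obtain $y^*\ge0$, $\lambda^*\ge0$ and $(\lambda^*,y^*)=0$. Thus $y^*$ is the solution $y(u^*)$ of the VI. For this conclusion only (2.2) and $u_k\rightharpoonup u^*$ were needed.

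Following [4], we test (2.3) with $T_\delta(p_k-p^*)$, which tends weakly to zero in $H_0^1(\Omega)$. The $L^1$-bound for $\mu_k$ gives

$$\limsup_{k\to\infty}\int_{\{|p_k-p^*|<\delta\}}|\nabla(p_k-p^*)|^2dx\le\beta\delta .$$

The measure of $\{|p_k-p^*|\ge\delta\}$ tends to zero. Therefore $\nabla p_k\to\nabla p^*$ in measure, and hence in $L^m$ for $m<2$. Since $c'(u_k)\nabla y_k$ converges in $L^2$, Vitali's theorem yields

$$G_k\to G^*:=c'(u^*)\nabla y^*\cdot\nabla p^*\quad\text{in }L^1(\Omega).$$

Choosing $v=u^*$ in (2.4) now gives $\limsup(u_k,u_k-u^*)_{H^1}\le0$. So $u_k\to u^*$ in $H^1(\Omega)$, and (2.4) passes to the limit.

It remains to derive the complementarity relations, in the form known from [11, 20]. At each point either $V_k=\gamma_k$ or $\lambda_k\le\epsilon_k$. Hence

$$(\lambda^*,|p^*|)=\lim\,(\lambda_k,|p_k|)\le\lim\big(\gamma_k^{-1/2}\|V_k^{1/2}p_k\|_2\|\lambda_k\|_2+\epsilon_k\|p_k\|_1\big)=0.$$

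Let $v\in H_0^1(\Omega)$ satisfy $|v|\le ty^*$ for some $t>0$. Then $v_k=\max(-ty_k^+,\min(v,ty_k^+))\to v$ in $H_0^1(\Omega)$, and (2.5) gives

$$|(\mu_k,v_k)|\le t\gamma_k^{-1/2}\|V_k^{1/2}p_k\|_2\|\Lambda\|_2\to0 .$$

Finally, for $0\le\phi\in C^1(\bar\Omega)$ we have

$$0\le(\mu_k,\phi p_k)=(y_m-y_k,\phi p_k)-\int_\Omega c(u_k)\big(\phi|\nabla p_k|^2+p_k\nabla p_k\cdot\nabla\phi\big)dx .$$

By Fatou's lemma, the upper limit of the right-hand side is at most $\langle\mu^*,\phi p^*\rangle$.

Every local solution $(\bar y,\bar u)$ of (P) can be reached in this way, by the localization device of [3]. Let $\bar u$ be optimal on $U_\varrho=\{u\in U_{\rm ad}:\|u-\bar u\|_{H^1}\le\varrho\}$. By the direct method, $J(y,u)+\frac12\|u-\bar u\|_2^2$ has a minimizer $(y_k,u_k)$ subject to $u\in U_\varrho$ and (2.2) with parameters $\gamma_k,\epsilon_k$. Denote the minimal value by $j_k$. If $u_k\rightharpoonup u^*$ along a subsequence, the convergence of the states gives

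$$J(y(u^*),u^*)+\tfrac12\|u^*-\bar u\|_2^2\le\liminf j_k\le\limsup j_k\le J(\bar y,\bar u)\le J(y(u^*),u^*).$$

Thus $u^*=\bar u$ and $\|u_k\|_{H^1}\to\|\bar u\|_{H^1}$. The ball constraint is therefore eventually inactive, and we obtain $e_k$-stationary points with $e_k=u_k-\bar u$. We have proved the following.

THEOREM 2.1. *Assume (2.1). Let $\gamma_k\to\infty$, $\epsilon_k\to0$ and $e_k\to0$ in $L^2(\Omega)$, and let $(y_k,u_k,p_k)$ be $e_k$-stationary for $(P_{\gamma_k,\epsilon_k})$. Then, along a subsequence,*

- *$(y_k,u_k)\to(y^*,u^*)$ strongly in $H_0^1\times H^1$;*
- *$(p_k,\lambda_k,\mu_k)\rightharpoonup(p^*,\lambda^*,\mu^*)$ in $H_0^1\times L^2\times H^{-1}$, and $p_k\to p^*$ in $W^{1,m}$ for $1\le m<2$.*

*The multiplier $\mu^*$ is a finite measure, the limit satisfies (2.4) with $e=0$, and*

$$
\begin{aligned}
&-L_{u^*}y^*=f(u^*)+\lambda^*,\qquad -L_{u^*}p^*+\mu^*=y_m-y^*,\\
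&y^*\ge0,\quad\lambda^*\ge0,\quad\lambda^*y^*=0,\quad\lambda^*p^*=0\quad\text{a.e. in }\Omega,\\
&\langle\mu^*,v\rangle=0\quad\text{if }v\in H_0^1(\Omega)\text{ and }|v|\le ty^*\text{ for some }t>0,\\
&\langle\mu^*,\phi p^*\rangle\ge0\quad\text{if }0\le\phi\in C^1(\bar\Omega).
\end{aligned}\tag{2.8}
$$

*Every local solution of (P) is such a limit, with residuals satisfying $|e_k|\le\epsilon_u$.*

**3. Second order estimates and strong convergence.** We say that $(H_q)$ holds if

$$2\le q\le\infty,\qquad q>n/2,\qquad g,\ y_m,\ \bar\lambda\in L^q(\Omega),$$

and one of the following conditions is satisfied.

- (B0) $B$ extends to a bounded operator on $L^2(\Omega)$, and this extension and its adjoint $B^*$ are bounded on $L^q(\Omega)$.
- (B1) $q=2$, and $|(Bv,\phi)|\le\beta\|v\|_2\|\phi\|_{H^1}$ for all $v\in H^1(\Omega)$ and $\phi\in H_0^1(\Omega)$.

Either condition implies (2.1). Condition (B0) covers $B=0$ and multiplication by a bounded function. Condition (B1) says that $B^*\in L(H_0^1,L^2)$, and it covers $Bu=b\cdot\nabla u+b_0u$ with $b$ Lipschitz and $b_0$ bounded. By interpolation, $(H_\infty)$ implies $(H_q)$ for every admissible finite $q$.

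In this section $(H_q)$ is assumed, and $(y,u,p)$ is an $e$-stationary point with $e\in L^q(\Omega)$. The constants $\beta$ depend on $g,y_m,\bar\lambda,e$ only through bounds for their $L^q$-norms. We fix $s$ with $\max(1,n/2)<s<q$ and use the linear estimates (E1)–(E4) recalled in Appendix A.

**3.1. A splitting of the state.** By (2.7) and $(H_q)$, the function

$$h_0:=1+|f|+|y_m|+\bar\lambda+\mathcal Rf^-$$

satisfies $\|h_0\|_q\le\beta$. The penalized state may change sign. However, by (2.6),

$$y=w_1-w_2,\qquad w_1:=y+z\ge0,\qquad w_2:=z\ge0 .$$

From (2.6) and $-Lz=f^--\mathcal Rf^-$ we get $|Ly|\le h_0$ and $|Lz|\le h_0$. Hence (E1) gives $\sigma\in(0,1)$ such that

$$\|y\|_{C^{0,\sigma}(\bar\Omega)}+\|z\|_\infty\le\beta. \tag{3.1}$$

Let $P\in H_0^1(\Omega)$ solve $-LP=|y_m-y|$. Since $V\ge0$, testing with $(\pm p-P)^+$ shows $|p|\le P\le\beta$. Moreover, (2.5) yields $Vw_i\le\Lambda+\mathcal Rf^-\le h_0$. Therefore

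$$w_i|Lp|\le Vw_i|p|+w_i|y_m-y|\le\beta h_0 .$$

Thus each weight $w_i$ compensates for the large potential $V$. Let $h$ be a sufficiently large fixed multiple of $h_0$, and let $W\in H_0^1(\Omega)$ solve $-LW=h$. Then $h\ge1$, $\|h\|_q\le\beta$, $|y_m-y|\le h$, and

$$w_i\ge0,\qquad|Lw_i|\le h,\qquad w_i|Lp|\le h,\qquad|p|\le W\le\beta\qquad(i=1,2). \tag{3.2}$$

**3.2. Hölder continuity of the coefficient.** With $\Phi:=\alpha u+G-B^*p+e$, condition (2.4) reads

$$\alpha(\nabla u,\nabla(v-u))+\int_\Omega\Phi(v-u)\,dx\ge0\quad\forall v\in U_{\rm ad}. \tag{3.3}$$

Since $p$ is bounded in $H_0^1\cap L^\infty$, we have $\|\Phi-G\|_q\le\beta$. We claim that

$$\|u\|_{C^{0,\theta}(\bar\Omega)}\le\beta\quad\text{for some fixed }\theta>0. \tag{3.4}$$

For $n=1$ this follows from (2.7). Let $n\ge2$, and decrease $\sigma$ so that $\sigma\le2-n/q$. For $x_0\in\bar\Omega$ and $r\le1$, let $D_r$ be the ball of radius $r$ about $x_0$ and put $\Omega_r=\Omega\cap D_r$. Hölder's inequality gives

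$$\int_{\Omega_{2r}}\big(h+|\Phi-G|\big)dx\le\beta r^{n-2+\sigma}.$$

Choose $\zeta\in C_c^\infty(D_{2r})$ with $0\le\zeta\le1$, $\zeta=1$ on $D_r$ and $|\nabla\zeta|\le\beta/r$. Put $y_0=y(x_0)$ if $D_{2r}\subset\Omega$, and $y_0=0$ otherwise. By (3.1), $|y-y_0|\le\beta r^\sigma$ on $\Omega_{2r}$. We test (2.2) with $\zeta^2(y-y_0)$ and (2.3) with $\zeta^2p$, and we discard the nonnegative term $\int V\zeta^2p^2$. This yields

$$\int_{\Omega_r}|\nabla y|^2dx\le\beta r^{n-2+2\sigma},\qquad\int_{\Omega_r}|\nabla p|^2dx\le\beta r^{n-2}.$$

By the Cauchy–Schwarz inequality,

$$\int_{\Omega_r}|\Phi|\,dx\le\beta r^{n-2+\sigma}. \tag{3.5}$$

We now use Morrey's comparison argument. For small $r$, let $\tilde u$ minimize the Dirichlet integral among all $H^1(\Omega)$-functions that agree with $u$ on $\Omega\setminus D_r$. Truncation shows $\tilde u\in U_{\rm ad}$, and $(\nabla\tilde u,\nabla(u-\tilde u))=0$. Hence (3.3) with $v=\tilde u$ and (3.5) give

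$$\alpha\|\nabla(u-\tilde u)\|_2^2\le(\epsilon_u-\epsilon_l)\int_{\Omega_r}|\Phi|\,dx\le\beta r^{n-2+\sigma}.$$

The function $\tilde u$ is harmonic in $\Omega_r$ and satisfies a homogeneous Neumann condition on $\partial\Omega\cap D_r$. De Giorgi's estimate, applied at the boundary after flattening and even reflection, gives $\sigma_0,r_0>0$ depending only on $\Omega$ such that

$$\int_{\Omega_\rho}|\nabla\tilde u|^2dx\le\beta(\rho/r)^{n-2+\sigma_0}\int_{\Omega_r}|\nabla\tilde u|^2dx\qquad(\rho\le r\le r_0).$$

We may assume $\sigma<\sigma_0$. Then $E(r)=\int_{\Omega_r}|\nabla u|^2dx$ satisfies

$$E(\rho)\le\beta(\rho/r)^{n-2+\sigma_0}E(r)+\beta r^{n-2+\sigma}.$$

The iteration lemma [7, Chap. III, Lemma 2.1] and (2.7) give $E(\rho)\le\beta\rho^{n-2+\sigma}$. The Morrey–Campanato criterion [7, Chap. III, §1] now yields (3.4) with $\theta=\sigma/2$.

**3.3. Second derivatives.** By (3.4), $c(u)$ is uniformly Hölder continuous. Also $Lp\in L^q(\Omega)$, because $V\le\gamma$. So (3.2) allows us to apply Theorem A.1 to $(w_1,p)$ and to $(w_2,p)$. Adding the two estimates gives

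$$|\nabla y|\,|\nabla p|\le\beta\big(M_sh+(W/d)^2\big)\quad\text{a.e. in }\Omega. \tag{3.6}$$

Here $d$ is the distance to $\partial\Omega$, and $M_s$ is the maximal operator of Appendix A. Since $s<q$, it is bounded on $L^q$. By (E4) and Hardy's inequality,

$$\|W/d\|_{\hat q}+\|\nabla y\|_{\hat q}\le\beta, \tag{3.7}$$

where $\hat q>2q$ if $q<\infty$ and $\hat q=\infty$ if $q=\infty$. Hence $|\nabla y||\nabla p|$ and $\Phi$ are bounded in $L^q(\Omega)$.

Theorem B.1 now shows that $\partial_\nu u=0$ and that $\Delta u$ and

$$\xi:=\Phi-\alpha\Delta u$$

are bounded in $L^q(\Omega)$. It also bounds $u$ in $W^{2,m}(\Omega)$ for finite $m\in[2,q]$. As $q>n/2$, this gives $\|\nabla u\|_{2q}\le\beta$. Testing (2.2) with $\phi/c(u)$, $\phi\in C_c^\infty(\Omega)$, we find

$$-\Delta y=\frac{f+\lambda+c'(u)\nabla u\cdot\nabla y}{c(u)}. \tag{3.8}$$

By (3.7), $\|\Delta y\|_q\le\beta$. For $q<\infty$ it follows that $\|y\|_{W^{2,q}}\le\beta$ [8, Thm. 9.15, Lemma 9.17].

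**3.4. Passage to the limit.** Consider the subsequence of Theorem 2.1, and suppose that $\{e_k\}$ is bounded in $L^q(\Omega)$. The bounds above carry over to the limit by weak lower semicontinuity and Fatou's lemma. In particular, $u^*$ solves (3.3) with $\Phi^*=\alpha u^*+G^*-B^*p^*\in L^q(\Omega)$, so Theorem B.1 applies to it. Since $y^*$ is continuous, (2.8) shows that $\mu^*$ is supported in $\mathcal A=\{y^*=0\}$.

Now let $q<\infty$ and $e_k\to0$ in $L^q(\Omega)$. By compact embedding, $y_k$ and $u_k$ converge uniformly and in $W^{1,2q}(\Omega)$. Under either (B0) or (B1) we have $f(u_k)\to f(u^*)$ in $L^q(\Omega)$.

*The majorants.* For $\phi\in C_c^\infty(\Omega)$, the function $\mathcal R_k\phi$ minimizes $\gamma_k\|v-\phi\|_2^2+(c(u_k)\nabla v,\nabla v)$ over $H_0^1(\Omega)$. Hence $\|\mathcal R_k\phi-\phi\|_2\le\beta\gamma_k^{-1/2}\|\nabla\phi\|_2$. Since $\mathcal R_k$ is a contraction on $L^\infty$ and on $L^q$, interpolation and density give $\mathcal R_k\phi\to\phi$ in $L^q$ for every $\phi\in L^q(\Omega)$. Therefore $\hat\lambda_k\to f(u^*)^-$ in $L^q$, and $\{h_k\}$ converges in $L^q$. By sublinearity, so does $\{M_sh_k\}$.

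*The obstacle multiplier and the state.* Almost everywhere on $\mathcal A$ we have $\nabla y^*=0$ and $\Delta y^*=0$. The identity (3.8) for the limit thus gives $\lambda^*=-f(u^*)=f(u^*)^-$ there. Since $\lambda_k\rightharpoonup\lambda^*$, the nonnegative functions $\hat\lambda_k-\lambda_k$ tend to zero in $L^1(\mathcal A)$. For almost every $x\notin\mathcal A$, (2.5) gives $\lambda_k(x)=0$ for large $k$. So $\lambda_k\to\lambda^*$ in measure. Because $0\le\lambda_k\le\hat\lambda_k$, the convergence holds in $L^q$. Then (3.8) yields $y_k\to y^*$ in $W^{2,q}(\Omega)$.

*The gradient product.* By (3.6), (3.7) and the convergence of $M_sh_k$, the functions $|G_k|^q$ are equi-integrable. Since $G_k\to G^*$ in $L^1$, it follows that $G_k\to G^*$ in $L^q$.

*The coefficient.* Under (B1) we have $u_k\rightharpoonup u^*$ in $H^2$ and $\Phi_k\rightharpoonup\Phi^*$ in $L^2$. Under (B0) we have $\Phi_k\to\Phi^*$ in $L^q$, because $p_k\to p^*$ boundedly and almost everywhere. In this case we use the identity

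$$\alpha\Delta u_k=\Phi_k\,\chi_{\{\epsilon_l<u_k<\epsilon_u\}} \tag{3.9}$$

from Theorem B.1. On $\{\epsilon_l<u^*<\epsilon_u\}$ it gives $\Delta u_k\to\Delta u^*$ in measure. On $S=\{u^*=\epsilon_l\}$ we have $\Phi^*\ge0$, whence $(\alpha\Delta u_k)^-\le|\Phi_k-\Phi^*|$. Moreover, $\int_S\Delta u_k\to\int_S\Delta u^*=0$ by weak convergence. So $\Delta u_k\to0=\Delta u^*$ in $L^1(S)$. The set $\{u^*=\epsilon_u\}$ is treated symmetrically.

By (3.9), $|\alpha\Delta u_k|\le|\Phi_k|$, and therefore $\Delta u_k\to\Delta u^*$ in $L^q$. The Neumann estimate (B.2) gives $u_k\to u^*$ in $W^{2,q}(\Omega)$.

This completes the proof of the main result.

THEOREM 3.1. *Let $n\ge1$ and assume $(H_q)$.*

(i) *For all $\gamma\ge1$, $0<\epsilon\le1$ and $e\in L^q(\Omega)$, every $e$-stationary point of $(P_{\gamma,\epsilon})$ satisfies*

$$\|\Delta u\|_q+\|\Delta y\|_q+\|\lambda\|_q+\|\xi\|_q+\|p\|_\infty+\big\||\nabla y|\,|\nabla p|\big\|_q\le\beta. \tag{3.10}$$

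*If $q<\infty$, then also $\|u\|_{W^{2,q}}+\|y\|_{W^{2,q}}\le\beta$. The constant is independent of $\gamma$ and $\epsilon$, and it depends on $g,y_m,\bar\lambda,e$ only through bounds for their $L^q$-norms.*

(ii) *If $\{e_k\}$ in Theorem 2.1 is bounded in $L^q(\Omega)$, then the limit obeys the estimates in (i). In addition to (2.8), it satisfies $\operatorname{supp}\mu^*\subset\{y^*=0\}$ and*

$$
\begin{aligned}
&\alpha(u^*-\Delta u^*)+c'(u^*)\nabla y^*\cdot\nabla p^*-B^*p^*=\xi^*\ \text{ a.e. in }\Omega,\qquad\partial_\nu u^*=0\ \text{ on }\partial\Omega,\\
&(\xi^*)^+(u^*-\epsilon_l)=(\xi^*)^-(\epsilon_u-u^*)=0\ \text{ a.e. in }\Omega .
\end{aligned}\tag{3.11}
$$

(iii) *If $q<\infty$ and $e_k\to0$ in $L^q(\Omega)$, then along the subsequence of Theorem 2.1*

$$y_k\to y^*\ \text{ in }W^{2,q}(\Omega),\qquad\lambda_k\to\lambda^*\ \text{ and }\ G_k\to G^*\ \text{ in }L^q(\Omega).$$

*Moreover, $(u_k,\xi_k)$ converges to $(u^*,\xi^*)$ in $W^{2,q}(\Omega)\times L^q(\Omega)$, strongly under (B0) and weakly under (B1).*

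Combining part (ii) with the last assertion of Theorem 2.1 gives a statement about (P) alone.

COROLLARY 3.2. *Assume $(H_q)$. Every local solution $(y^*,u^*)$ of (P) admits multipliers satisfying (2.8), (3.10) and (3.11). In particular, $y^*,u^*\in W^{2,q}(\Omega)$ if $q<\infty$, and $y^*,u^*\in C^{1,1-n/q}(\bar\Omega)$ if $n<q<\infty$.*

The $L^q$-functions $(\xi^*)^\pm$ are the function space counterparts of the discrete multipliers $q_l,q_u$ in the algorithm of [14, §3].

**4. Optimality of the exponent.** Let $n\ge2$, $2\le q\le\infty$ and $q>n/2$. We take the unit ball for $\Omega$, and

$$c(u)=u,\quad\epsilon_l=1,\quad\epsilon_u=2,\quad\alpha=1,\quad B=0,\quad\bar\lambda=0,\quad y_m=1 .$$

For small $\rho>0$ put $\tau=\rho^{-n/q}$, $\ell=|\ln\rho|$ and

$$g=\tau\big(\chi_{\{\rho<|x|<2\rho\}}-2^{n+1}\chi_{\{|x|<\rho\}}\big).$$

Then $\|g\|_q$ does not depend on $\rho$, and neither do the constants $\beta$ below.

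Minimizing in $(P_{\gamma,\epsilon})$ over radial coefficients produces a radial triple that satisfies (2.4), with $e=0$, for radial $v$. Averaging $v$ over rotations shows that this triple is $0$-stationary. Let $(y,u,p)$ be a limit of such triples as in Theorem 2.1, regarded as functions of $r=|x|$. By section 3.4, $g+\lambda=g\chi_{\{y>0\}}$.

Since $\|g\|_s\to0$ as $\rho\to0$, we have $y\to0$ uniformly and in $H_0^1$. Thus $\|G\|_1\to0$, and (2.4) with $v=1$ gives $u\to1$ in $H^1$. By (3.4) this convergence is uniform. So $y\le1/2$ and $u<2$ for small $\rho$.

*The state.* The flux $F(r)=r^{n-1}uy'$ is given by

$$F(r)=-\int_0^rg\chi_{\{y>0\}}t^{n-1}dt .$$

It is nonnegative on $(0,\rho)$, so $y$ is nondecreasing there. By the strong maximum principle, $y>0$ on $(\rho,1)$. Hence there is $r_*\in[0,\rho]$ with $y=0$ on $(0,r_*)$ and $y>0$ on $(r_*,1)$. For $r\ge\rho$,

$$F(r)=-A+\frac\tau n\big((2\rho)^n-r^n\big)^+,\qquad A:=\frac\tau n\big((2^n-1)\rho^n-2^{n+1}(\rho^n-r_*^n)\big).$$

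From $\int_\rho^1y'\,dr\le0$, $1\le u\le2$ and $\int_\rho^1r^{1-n}dr\le\rho^{2-n}\ell$ we obtain

$$A\int_\rho^1\frac{dr}{r^{n-1}u}\ge\frac{\tau}{2n}\int_\rho^{2\rho}\frac{(2\rho)^n-r^n}{r^{n-1}}\,dr,\qquad\text{hence}\qquad A\ge\frac{\tau\rho^n}{\beta\ell}.$$

In particular $A>0$, which forces $r_*>\rho/2$. On $(2\rho,3\rho)$ it follows that $y'\le-\tau\rho/(\beta\ell)$.

*The adjoint state.* On $(0,r_*)$ we have $\lambda=-g>0$, and hence $p=0$ by (2.8). So $p(r_*)=p(1)=0$. On $(r_*,1)$ the measure $\mu$ vanishes, and there is a constant $A'$ with

$$r^{n-1}up'=A'-\int_{r_*}^r(1-y)t^{n-1}dt .$$

Since $\int_{r_*}^1p'\,dr=0$ and $1-y\ge1/2$, we get $A'\int_{r_*}^1r^{1-n}u^{-1}dr\ge1/\beta$. Thus $A'\ge\rho^{n-2}/(\beta\ell)$. For $r<3\rho$ the integral in the last display is at most $(3\rho)^n$. Hence, for small $\rho$,

$$p'\ge\frac1{\beta\rho\ell},\qquad G=y'p'\le-\frac{\tau}{\beta\ell^2}\qquad\text{on }(2\rho,3\rho).$$

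*The coefficient.* If $q<\infty$, then $\tau/\ell^2\to\infty$, so $\Phi=u+G<0$ on this annulus. Since $u<2$, Theorem B.1 gives $\Delta u=\Phi$ there. Integration over the annulus yields

$$\|\nabla p\|_m\ge\frac{\rho^{n/m-1}}{\beta\ell},\qquad\text{and, if }q<\infty,\qquad\|\Delta u\|_m\ge\frac{\rho^{n/m-n/q}}{\beta\ell^2}.$$

We have thus proved the following.

THEOREM 4.1. *Let $n\ge2$, $2\le q\le\infty$ and $q>n/2$. For the above family of data, which is bounded in $L^q(\Omega)$, there are limits of $0$-stationary points such that, as $\rho\to0$,*

- *$\|\nabla p\|_m\to\infty$ for every $m>n$;*
- *if $q<\infty$, then $\|\Delta u\|_m\to\infty$ for every $m>q$.*

*In particular, $\|\Delta u\|_q$ in Theorem 3.1(i) cannot be replaced by $\|\Delta u\|_m$ with $m>q$.*

**Appendix A. A product estimate for gradients.** Let $L=\operatorname{div}(\kappa\nabla\,\cdot)$, where $\kappa$ is measurable and lies between two positive constants, and let $\max(1,n/2)<s<\infty$. Functions on $\Omega$ are extended by zero. For the ball $D_r$ of radius $r$ about $x$ we put

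$$[\psi]_r=\Big(|D_r|^{-1}\int_{D_r}|\psi|^s\Big)^{1/s},\qquad M_s\psi(x)=\sup_{r>0}\,[\psi]_r .$$

We use the following classical facts about weak solutions. For $n=1$ they follow by integration.

- (E1) There is $\sigma>0$ such that $\|v\|_{C^{0,\sigma}(\bar\Omega)}\le\beta\|Lv\|_s$ for $v\in H_0^1(\Omega)$. For $v\in H_0^1(D_r)$ with $D_r\subset\Omega$, one has $\sup|v|\le\beta r^2[Lv]_r$ [8, Thms. 8.16, 8.29].
- (E2) If $v\ge0$ in $D_{4r}\subset\Omega$, then $\sup_{D_r}v\le\beta_1(\inf_{D_r}v+r^2[Lv]_{4r})$ [8, Thms. 8.17, 8.18].

If $\kappa\in C^{0,\theta}(\bar\Omega)$, two more estimates hold, with constants that also depend on $\theta$ and on the Hölder norm of $\kappa$.

- (E3) If $Lv=0$ in $D_r\subset\Omega$, then $\sup_{D_{r/2}}|\nabla v|\le\beta r^{-1}\sup_{D_r}|v|$ [8, Thm. 8.32].
- (E4) If $q\ge2$, $q>n/2$ and $v\in H_0^1(\Omega)$, then $\|\nabla v\|_{\hat q}\le\beta\|Lv\|_q$. Here $\hat q>2q$ depends only on $n$ and $q$ if $q<\infty$, and $\hat q=\infty$ if $q=\infty$.

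For finite $q$, (E4) is the $W^{1,\hat q}$-estimate [2] combined with the embedding $L^q\subset W^{-1,\hat q}$. For $q=\infty$ see [8, Thms. 8.33, 8.34].

The next proof works at the radius $\sqrt{w/M_sh}$. This scale is familiar from Glaeser's inequality [9, 18] and from the quadratic growth estimate for the obstacle problem [5]. Interpolation with maximal functions goes back to [19]. The auxiliary estimate (A.2) is of a known type (compare [6]), and we derive it by the telescoping argument of [23]. The point here is that at this radius the bounds for the two gradients are reciprocal.

THEOREM A.1. *Let $\kappa\in C^{0,\theta}(\bar\Omega)$ and $1\le h\in L^s(\Omega)$, and let $W\in H_0^1(\Omega)$ solve $-LW=h$. Suppose that $w,p\in H_0^1(\Omega)$ satisfy $Lw,Lp\in L^s(\Omega)$ and*

$$w\ge0,\qquad|Lw|\le h,\qquad w|Lp|\le h,\qquad|p|\le W .$$

*Then, with $d=\operatorname{dist}(\cdot,\partial\Omega)$,*

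$$|\nabla w|\,|\nabla p|\le\beta\big((1+\|W\|_\infty)M_sh+(W/d)^2\big)\quad\text{a.e. in }\Omega. \tag{A.1}$$

*The constant depends only on $\Omega$, $s$, $\theta$, $\inf\kappa$ and $\|\kappa\|_{C^{0,\theta}}$.*

*Proof.* By (E1), $w$, $p$ and $W$ are continuous. Let $x\in\Omega$ be a point at which $w$ and $p$ are approximately differentiable and $H:=M_sh(x)$ is finite. Almost every point has these properties. All balls below are centered at $x$.

We first show that, for $v\in\{w,p\}$ and $D_r\subset\Omega$,

$$|\nabla v(x)|\le\beta\Big(r^{-1}\sup_{D_r}|v|+rN\Big),\qquad N:=\sup_{t\le r}\,[Lv]_t . \tag{A.2}$$

Put $r_j=2^{-j}r$, and let $v_j\in v+H_0^1(D_{r_j})$ solve $Lv_j=0$ in $D_{r_j}$. By (E1), $|v-v_j|\le\beta r_j^2N$ in $D_{r_j}$. Applying (E3) to $v_0$ and to $v_{j+1}-v_j$ gives

$$\sup_{D_{r_1}}|\nabla v_0|\le\beta r^{-1}\sup_{D_r}|v|,\qquad\sup_{D_{r_{j+2}}}|\nabla(v_{j+1}-v_j)|\le\beta r_jN .$$

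By summation, $|\nabla v_j|\le Q$ on $D_{r_{j+1}}$ for all $j$, where $Q$ denotes the right-hand side of (A.2). For $r_{j+2}\le|x'-x|<r_{j+1}$ it follows that

$$|v(x')-v(x)|\le Q|x'-x|+\beta r_j^2N .$$

Dividing by $|x'-x|$ and letting $j\to\infty$ proves (A.2).

Since $\nabla w=0$ almost everywhere on $\{w=0\}$, we may assume $w(x)>0$. With $\beta_1$ from (E2), choose

$$r=\min\Big(\frac{d(x)}4,\ \Big(\frac{w(x)}{2\beta_1H}\Big)^{1/2}\Big).$$

Then (E2) gives $\sup_{D_r}w\le\beta_1\inf_{D_r}w+w(x)/2$, and therefore

$$\frac{w(x)}{2\beta_1}\le w\le(\beta_1+1)\,w(x)\quad\text{in }D_r .$$

The lower bound implies $|Lp|\le2\beta_1h/w(x)$ in $D_r$. Using $r^2H\le w(x)/(2\beta_1)$, we obtain from (A.2)

$$|\nabla w(x)|\le\beta\,\frac{w(x)}r,\qquad|\nabla p(x)|\le\beta\Big(\frac1r\sup_{D_r}W+\frac{r}{w(x)}\,H\Big).$$

By (E2), $\sup_{D_r}W\le\beta_1(W(x)+r^2H)$. Multiplying the two bounds gives

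$$|\nabla w(x)|\,|\nabla p(x)|\le\beta\Big(\frac{w(x)}{r^2}\,W(x)+w(x)H+H\Big).$$

Finally, $w\le W$ by the maximum principle, and $w(x)/r^2=\max(16w(x)/d(x)^2,\,2\beta_1H)$. This proves (A.1). $\square$

**Appendix B. The box constraints.** The following is a version of the Lewy–Stampacchia inequality [17] for natural boundary conditions.

THEOREM B.1. *Let $2\le q\le\infty$ and $\Phi\in L^q(\Omega)$, and let $u\in U_{\rm ad}$ satisfy (3.3). Then $\|u\|_{W^{2,m}}\le\beta(1+\|\Phi\|_m)$ for every finite $m\in[2,q]$, with $\beta$ depending on $m$, and $\partial_\nu u=0$. Almost everywhere,*

$$\alpha\Delta u=\Phi\chi_{\{\epsilon_l<u<\epsilon_u\}},\qquad\Phi\ge0\ \text{ on }\{u=\epsilon_l\},\qquad\Phi\le0\ \text{ on }\{u=\epsilon_u\}.$$

*Proof.* Let $0\le\phi\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\vartheta=\min(1,(u-\epsilon_l)/\delta)$ with $\delta>0$. Then $v=u-t\phi\vartheta\in U_{\rm ad}$ for small $t>0$. Since $\nabla u\cdot\nabla\vartheta\ge0$, (3.3) gives

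$$\alpha(\vartheta\nabla u,\nabla\phi)\le-(\Phi\vartheta,\phi).$$

We let $\delta\downarrow0$ and use $\nabla u=0$ almost everywhere on $\{u=\epsilon_l\}$. Together with the symmetric argument at the upper bound, this yields

$$-\int_{\{u<\epsilon_u\}}\Phi\phi\,dx\le\alpha(\nabla u,\nabla\phi)\le-\int_{\{u>\epsilon_l\}}\Phi\phi\,dx .$$

Splitting a general $\phi$ into $\phi^+-\phi^-$ shows that $\phi\mapsto(\nabla u,\nabla\phi)$ is bounded in the $L^2$-norm. So $u$ is a weak solution of a homogeneous Neumann problem, and

$$\Phi\chi_{\{u>\epsilon_l\}}\le\alpha\Delta u\le\Phi\chi_{\{u<\epsilon_u\}}. \tag{B.1}$$

On a $C^{1,1}$-domain, weak solutions $v$ of such problems satisfy

$$\|v\|_{W^{2,m}}\le\beta\big(\|\Delta v\|_m+\|v\|_m\big),\qquad2\le m<\infty; \tag{B.2}$$

see [10, Thm. 2.4.2.7]. This gives the asserted estimate. It also shows $\Delta u=0$ almost everywhere on $\{u=\epsilon_l\}\cup\{u=\epsilon_u\}$. The remaining assertions now follow from (B.1). $\square$

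**REFERENCES**

[1] A. Alphonse and G. Wachsmuth. Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029, 2024.

[2] P. Auscher and M. Qafsaoui. Observations on $W^{1,p}$ estimates for divergence elliptic equations with VMO coefficients. *Boll. Unione Mat. Ital. B (8)*, 5:487–509, 2002.

[3] V. Barbu. *Optimal Control of Variational Inequalities*. Pitman, Boston, 1984.

[4] L. Boccardo and F. Murat. Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations. *Nonlinear Anal.*, 19:581–597, 1992.

[5] L. A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.*, 4:383–402, 1998.

[6] F. Duzaar and G. Mingione. Gradient estimates via non-linear potentials. *Amer. J. Math.*, 133:1093–1149, 2011.

[7] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, Princeton, 1983.

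[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, 2001.

[9] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13:203–210, 1963.

[10] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

[11] F. Harder and G. Wachsmuth. Comparison of optimality systems for the optimal control of the obstacle problem. *GAMM-Mitt.*, 40:312–338, 2018.

[12] A. Hehl, D. Khimin, I. Neitzel, N. Simon, T. Wick, and W. Wollner. Coefficient control of variational inequalities. arXiv:2307.00869, 2023.

[13] M. Hintermüller. Inverse coefficient problems for variational inequalities: optimality conditions and numerical realization. *M2AN Math. Model. Numer. Anal.*, 35:129–152, 2001.

[14] M. Hintermüller. An active-set equality constrained Newton solver with feasibility restoration for inverse coefficient problems in elliptic variational inequalities. *Inverse Problems*, 24:034017, 2008.

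[15] S. Hubmer, S. Kindermann, and E. Sherina. On a PDE-based material parameter identification problem with contact constraints. arXiv:2605.08514, 2026.

[16] K. Ito and K. Kunisch. Optimal control of elliptic variational inequalities. *Appl. Math. Optim.*, 41:343–364, 2000.

[17] H. Lewy and G. Stampacchia. On the smoothness of superharmonics which solve a minimum problem. *J. Analyse Math.*, 23:227–236, 1970.

[18] Y. Y. Li and L. Nirenberg. Generalization of a well-known inequality. In *Contributions to Nonlinear Analysis*, pages 365–370. Birkhäuser, Basel, 2006.

[19] V. Maz'ya and T. Shaposhnikova. On pointwise interpolation inequalities for derivatives. *Math. Bohem.*, 124:131–148, 1999.

[20] A. Schiela and D. Wachsmuth. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal.*, 47:771–787, 2013.

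[21] N. Simon and W. Wollner. Control in the coefficients of an obstacle problem. arXiv:2405.20074, 2024.

[22] G. Wachsmuth. Towards M-stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Control Optim.*, 54:964–986, 2016.

[23] X.-J. Wang. Schauder estimates for elliptic and parabolic equations. *Chinese Ann. Math. Ser. B*, 27:637–642, 2006.
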